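\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\plm}{M_{\mathtt{plm}}}
\newcommand{\inv}{M_{\mathtt{inv}}}
\newcommand{\qplm}{q_{\mathtt{plm}}}
\newcommand{\len}{\mathtt{len}_f}
\newcommand{\fup}{\overline{f}}
\newcommand{\flo}{\underline{f}}

\title{Privacy of the Piecewise Laplace Mechanism through Growing Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
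Durfee's piecewise Laplace mechanism adapts its noise to the underlying dataset
while satisfying pure differential privacy. We give a simpler proof of this
guarantee. Up to a sign and an additive constant, the mechanism's quality score
is the time at which a growing interval first reaches the outcome. The interval
of one dataset at time $t$ lies inside the interval of any neighbor at time
$t+1$, so these times differ by at most one. A single set inclusion thus
replaces the case analysis and the comparison of fractions in the original
proof. It also covers the smoothed variant and the approximate variant in higher
dimensions. We include short derivations of the sampling procedure and of the
dominance over the inverse sensitivity mechanism.
\end{abstract}

\section{Introduction}

The Laplace mechanism \cite{DMNS06} privately releases a statistic by adding
noise calibrated to the largest effect that one individual can have on any
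dataset. For statistics such as the median, that effect is far smaller on
typical data than in the worst case. Calibrating directly to the data at hand is
not private, however, because the noise scale then leaks information.

Durfee \cite{Dur25} resolved this tension by letting the scale change from one
interval of outcomes to the next. The resulting \emph{piecewise Laplace
mechanism} is $\eps$-differentially private, and for sample-monotone functions
it is more accurate than the inverse sensitivity mechanism. We give a shorter
and more direct proof of its privacy, with no additional assumptions.

\subsection{Our techniques}

The mechanism is an exponential mechanism, so the task is to show that its
quality score has sensitivity one. The score is piecewise linear in the outcome,
with breakpoints that depend on the dataset. The original proof compares two
such scores directly, and so has to locate the outcome among two different sets
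of breakpoints.

We compare the inverse functions instead, since their breakpoints are the
integers for every dataset. Let $I_k(x)$ be the interval spanned by the values
of the statistic after at most $k$ changes to the dataset $x$. Between integer
times, move the endpoints at constant speed. For neighbors $x,x'$, the triangle
inequality gives
\[
I_t(x)\subseteq I_{t+1}(x')
\]
at integer times. Both sides are linear between consecutive integers, so the
inclusion holds at all times. Any outcome reached from $x$ is therefore reached
from $x'$ at most one unit of time later, which is the sensitivity bound.

\subsection{Previous methodology}

Early ways of adapting noise to the data include \emph{smooth sensitivity}
\cite{NRS07} and \emph{propose-test-release} \cite{DL09}. The \emph{inverse
sensitivity mechanism}, analyzed by Asi and Duchi \cite{AD20a,AD20b}, runs the
exponential mechanism \cite{MT07} on the number of changes needed to produce an
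outcome. The \emph{ladder functions} of Zhang et al.\ \cite{ZCP15} give a
related integer-valued score. The integer-time version of our argument is the
familiar reason that such scores have sensitivity one.

The mechanism and the theorems studied here are from \cite{Dur25}, which
contains the only earlier proof of Theorem~\ref{thm:dp} that we know. That proof
also starts from the inclusion at integer times. It then bounds the change in
the integer part of the score, bounds the interpolation term, and proves an
inequality between the interpolation terms of two segments. These are combined
in three cases, according to the position of the outcome relative to both true
answers. Our proof needs none of these later steps.

Linear interpolation of scores appeared earlier in the \emph{local dampening}
mechanism of Farias et al.\ \cite{FBF20}. Their Lemma~4 gives sensitivity one
when the breakpoints are partial sums of admissible bounds on local sensitivity.
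This is essentially the setting of the approximate variant in
Section~\ref{sec:ext}. Admissibility forces the gaps between breakpoints to be
nondecreasing, so their lemma does not directly apply to the exact mechanism,
whose gaps need not be monotone.

Finally, the correspondence between uniformly close functions and shifted
inclusions of their sublevel sets is standard in topological data analysis,
where it is called \emph{interleaving} \cite{CCG09,BS14}. Our contribution is to
put the piecewise Laplace score in this form, where the required inclusion is
immediate.

\subsection{Our results}

Section~\ref{sec:plm} proves the privacy theorem \cite[Theorem~1]{Dur25}. The
whole argument is Lemma~\ref{lem:time} and the paragraph after its proof, and it
relies on no outside result. The same section derives the sampling procedure.
Section~\ref{sec:opt} recovers the accuracy comparison \cite[Theorem~2]{Dur25};
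there we condense the original argument and claim no new idea.
Section~\ref{sec:ext} applies the privacy proof, unchanged, to the approximate
and smoothed variants.

\section{Preliminaries}

Let $\cX$ be the set of datasets. The distance
$d(x,x')\in\{0,1,2,\dots,\infty\}$ is the least number of changes that turn $x$
into $x'$, where a change is either a swap or an addition or removal, depending
on the model. We call $x,x'$ \emph{neighbors} if $d(x,x')\le1$. Fix $\eps>0$ and
put $\lambda=\eps/2$.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is \emph{$\eps$-differentially private} ($\eps$-DP) if
$\Pr[M(x)\in S]\le e^{\eps}\Pr[M(x')\in S]$ for all neighbors $x,x'$ and all
measurable $S$.
\end{definition}

\begin{definition}[\cite{MT07}]\label{def:em}
The \emph{exponential mechanism} with score $q$ has output density
\[
\pi_x(y)=\frac{e^{\lambda q(y;x)}}{Z(x)},
\qquad Z(x)=\int e^{\lambda q(y;x)}\,dy .
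\]
It is defined when $0<Z(x)<\infty$ for all $x$, which is understood whenever we
speak of the mechanism.
\end{definition}

We use the conventions $\inf\emptyset=\infty$, $e^{-\infty}=0$ and $c/\infty=0$
for real $c$. For sets $A,B$ and scalars $s,t$, we write
$sA+tB=\{sa+tb:a\in A,\ b\in B\}$.

\section{Piecewise Laplace Mechanism}\label{sec:plm}

We first recall the mechanism and prove that it is private. We then read off a
sampling procedure from its density.

\subsection{Construction through exponential mechanism}

Let $f:\cX\to\R$ be any function. For an integer $k\ge0$, let $\fup(x;k)$ and
$\flo(x;k)$ be the supremum and infimum of $f(z)$ over all $z$ with
$d(x,z)\le k$. They may be infinite. Put
\[
I_k(x)=\{y\in\R:\flo(x;k)\le y\le\fup(x;k)\},
\qquad
\ell(y;x)=\inf\{k:y\in I_k(x)\}.
\]
These intervals grow with $k$, starting from $I_0(x)=\{f(x)\}$.

\begin{definition}[{\cite[Definition~3.1]{Dur25}}]\label{def:score}
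Write $\ell=\ell(y;x)$. Set $\qplm(f(x);x)=-1$, and set $\qplm(y;x)=-\infty$ if
$\ell=\infty$. Otherwise set
\[
-\qplm(y;x)=
\begin{cases}
\ell+\dfrac{y-\fup(x;\ell-1)}{\fup(x;\ell)-\fup(x;\ell-1)} & \text{if } y>f(x),\\[3ex]
\ell+\dfrac{\flo(x;\ell-1)-y}{\flo(x;\ell-1)-\flo(x;\ell)} & \text{if } y<f(x).
\end{cases}
\]
The \emph{piecewise Laplace mechanism} $\plm$ is the exponential mechanism on
$\R$ with score $\qplm$.
\end{definition}

\begin{theorem}\label{thm:dp}
The piecewise Laplace mechanism is $\eps$-DP.
\end{theorem}

To prove this, we extend the intervals to real times and record when each
outcome is first reached. For integers $k\ge0$ and $0\le\theta<1$, define
\begin{equation}\label{eq:def}
I_{k+\theta}(x)=(1-\theta)I_k(x)+\theta I_{k+1}(x),
\qquad
\tau(y;x)=\inf\{t\ge0:y\in I_t(x)\}.
\end{equation}

\begin{lemma}\label{lem:time}
For all $x$ and $y$, we have $-\qplm(y;x)=1+\tau(y;x)$.
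\end{lemma}

\begin{proof}
Let $\ell=\ell(y;x)$. Both sides equal $1$ if $y=f(x)$, and both are infinite if
$\ell=\infty$. Otherwise we may assume $y>f(x)$, by negating $f$ and $y$ if
necessary. Then
\[
a:=\fup(x;\ell-1)<y\le b:=\fup(x;\ell).
\]
Each $I_t(x)$ is a closed interval containing $f(x)$. Its right endpoint is at
most $a$ up to time $\ell-1$, and equals $a+\theta(b-a)$ at time $\ell-1+\theta$
for $0<\theta\le1$. Hence $\tau(y;x)=\ell-1+(y-a)/(b-a)$. This includes
$b=\infty$, where every $\theta>0$ reaches $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $x,x'$ be neighbors. A dataset within distance $k$ of $x$ is within distance
$k+1$ of $x'$, so $I_k(x)\subseteq I_{k+1}(x')$ for every integer $k\ge0$. For
any real $t=k+\theta\ge0$, it follows that
\begin{equation}\label{eq:key}
I_t(x)=(1-\theta)I_k(x)+\theta I_{k+1}(x)
\;\subseteq\;(1-\theta)I_{k+1}(x')+\theta I_{k+2}(x')=I_{t+1}(x').
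\end{equation}
Thus $\tau(y;x')\le\tau(y;x)+1$ for all $y$, and Lemma~\ref{lem:time} gives
$e^{\lambda\qplm(y;x)}\le e^{\lambda}e^{\lambda\qplm(y;x')}$. Exchanging $x$
with $x'$ and integrating gives $Z(x')\le e^{\lambda}Z(x)$. Therefore
$\pi_x(y)\le e^{2\lambda}\pi_{x'}(y)=e^{\eps}\pi_{x'}(y)$ for all $y$.
\end{proof}

\begin{remark}
The argument covers repeated endpoints, where the score jumps, as well as
infinite endpoints and unreachable outcomes. It also shows that, on the common
support, $\log(\pi_x/\pi_{x'})$ stays within $\lambda$ of the constant
$\log(Z(x')/Z(x))$. This is the stronger \emph{$\eps$-bounded range} guarantee
of \cite{DR19}, which is also noted in \cite{Dur25}.
\end{remark}

\subsection{Sampling procedure}\label{sec:sample}

Fix $x$. For $\ell\ge1$, the set $I_\ell(x)\setminus I_{\ell-1}(x)$ consists of
at most two intervals, one on each side of $f(x)$. We call these the
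\emph{pieces} of level $\ell$, and write $\ell_P$ and $|P|$ for the level and
length of a piece $P$. Every piece is bounded, since an unbounded piece would
have constant score and make $Z(x)$ infinite.

Describe a point of $P$ by its distance $\theta|P|$ from the endpoint nearer to
$f(x)$, where $0<\theta\le1$. By Definition~\ref{def:score}, its unnormalized
density is $e^{-\lambda\ell_P}e^{-\lambda\theta}$. Put
\[
G(a)=\int_0^a e^{-\lambda\theta}\,d\theta,
\qquad
w_P=\frac{|P|e^{-\lambda\ell_P}}{\sum_{P'}|P'|e^{-\lambda\ell_{P'}}}.
\]

\begin{lemma}\label{lem:sample}
For every piece $P$ and every $a\in[0,1]$, the output of $\plm(x)$ lies in $P$
and has $\theta\le a$ with probability $w_P\,G(a)/G(1)$.
\end{lemma}

\begin{proof}
This event has unnormalized mass $|P|e^{-\lambda\ell_P}G(a)$. The pieces carry
all the mass, so $Z(x)=G(1)\sum_{P'}|P'|e^{-\lambda\ell_{P'}}$.
\end{proof}

We can therefore sample by choosing $P$ with probability $w_P$ and then drawing
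$\theta\in(0,1]$ with density proportional to $e^{-\lambda\theta}$. This is
Algorithm~1 of \cite{Dur25}.

\section{Optimality}\label{sec:opt}

We now recover the two comparisons with earlier mechanisms made in \cite{Dur25}.

\subsection{Reduction to Laplace mechanism}

Suppose that $I_k(x)=[f(x)-k\Delta,\,f(x)+k\Delta]$ for some $\Delta>0$ and all
integers $k\ge0$. The same formula then holds at real times, so
$\tau(y;x)=|y-f(x)|/\Delta$. By Lemma~\ref{lem:time}, $\plm(x)$ is $f(x)$ plus
Laplace noise of scale $2\Delta/\eps$.

\subsection{Comparison to inverse sensitivity mechanism}

\begin{definition}[\cite{AD20a}]
Let $\len(y;x)=\inf\{d(x,z):f(z)=y\}$. The \emph{inverse sensitivity mechanism}
$\inv$ is the exponential mechanism with score $-\len$. The function $f$ is
\emph{sample-monotone} if $\len(s;x)\le\len(t;x)$ whenever $s$ lies between
$f(x)$ and $t$.
\end{definition}

\begin{theorem}\label{thm:dom}
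If $f$ is sample-monotone, then for every $x$ and every $\alpha\ge0$,
\[
\Pr\bigl[|\plm(x)-f(x)|\le\alpha\bigr]\ \ge\ \Pr\bigl[|\inv(x)-f(x)|\le\alpha\bigr].
\]
The inequality is strict exactly when $f(x)+\alpha$ or $f(x)-\alpha$ is interior
to a piece.
\end{theorem}

\begin{proof}
We first check that $\len(y;x)=\ell(y;x)$ unless $y$ is one of the countably
many endpoints of the intervals $I_k(x)$. By symmetry take $y>f(x)$. If
$\len(y;x)\le k$, then $y\in I_k(x)$. Conversely, if $y\in I_k(x)$ is not an
endpoint, then some $z$ with $d(x,z)\le k$ has $f(z)>y$. Sample-monotonicity
then gives $\len(y;x)\le\len(f(z);x)\le k$.

So $\inv(x)$ chooses $P$ with probability $w_P$ and then draws $\theta$
uniformly. Let $a_P$ be the fraction of $P$ lying within $\alpha$ of $f(x)$. By
Lemma~\ref{lem:sample}, the left side of the inequality minus the right side is
\[
\sum_P w_P\left(\frac{G(a_P)}{G(1)}-a_P\right).
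\]
A term vanishes if $a_P\in\{0,1\}$. Every other term is positive, because
$G(a)=a\int_0^1e^{-\lambda au}\,du>a\,G(1)$ for $0<a<1$.
\end{proof}

\section{Approximate Extensions}\label{sec:ext}

The inclusion \eqref{eq:key} did not use the fact that the sets are intervals.
This lets us treat the variants in \cite{Dur25} together.

\begin{proposition}\label{prop:general}
Suppose that sets $I_k(x)\subseteq\R^m$ satisfy $I_k(x)\subseteq I_{k+1}(x')$
for all integers $k\ge0$ and all neighbors $x,x'$. Define $\tau$ by
\eqref{eq:def}. Then $\tau(y;x')\le\tau(y;x)+1$, and the exponential mechanism
with score $-1-\tau$ is $\eps$-DP whenever it is defined.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:dp} applies verbatim from \eqref{eq:key} onward.
\end{proof}

\subsection{Approximate variant}

Let $f:\cX\to\R^m$ and fix a norm. Following \cite{AD20b,Dur25}, suppose that
functions $R_1,R_2,\ldots:\cX\to[0,\infty)$ satisfy
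\[
R_1(x)\ge\|f(x)-f(x')\|
\qquad\text{and}\qquad
R_k(x)\le R_{k+1}(x')
\]
for all neighbors $x,x'$. Put $\cR_k(x)=\sum_{j=1}^kR_j(x)$. For $y\ne f(x)$,
let $\ell$ be the least $k$ with $\cR_k(x)\ge\|y-f(x)\|$. The approximate score
is
\[
-\widetilde q(y;x)=\ell+\frac{\|y-f(x)\|-\cR_{\ell-1}(x)}{\cR_\ell(x)-\cR_{\ell-1}(x)}.
\]
As before, the score is $-1$ at $f(x)$, and $-\infty$ if there is no such
$\ell$.

\begin{corollary}
The score $\widetilde q$ has sensitivity at most one, and its exponential
mechanism is $\eps$-DP.
\end{corollary}

\begin{proof}
Take $I_k(x)$ to be the closed ball of radius $\cR_k(x)$ around $f(x)$. If
$y\in I_k(x)$, then
\[
\|y-f(x')\|\le R_1(x')+\cR_k(x)\le\cR_{k+1}(x'),
\]
so Proposition~\ref{prop:general} applies. The set $I_t(x)$ is the ball around
$f(x)$ with linearly interpolated radius. Solving for the time at which this
radius reaches $\|y-f(x)\|$ gives $-\widetilde q=1+\tau$.
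\end{proof}

\subsection{Smoothed variant}

For real-valued $f$ and $\rho>0$, the $\rho$-smooth variant of \cite{Dur25}
moves both halves of $\qplm$ outward by $\rho$ and uses the score $-1$ on
$[f(x)-\rho,f(x)+\rho]$. Its privacy proof is sketched there as requiring
further cases. Here we simply replace each $I_k(x)$ by $I_k(x)+[-\rho,\rho]$.
This preserves the hypothesis of Proposition~\ref{prop:general}. It also widens
every $I_t(x)$ by $\rho$ on both sides, so the new $-1-\tau$ is exactly the
smoothed score. The variant is therefore $\eps$-DP.

\section*{Future Directions}

For vector-valued $f$, Proposition~\ref{prop:general} also applies to the convex
hulls of the sets $\{f(z):d(x,z)\le k\}$, which can be much smaller than balls.
We have not addressed when the resulting mechanism can be sampled efficiently,
or whether it satisfies an analogue of Theorem~\ref{thm:dom}.

\begin{thebibliography}{DMNS06}

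\bibitem[AD20a]{AD20a}
H.~Asi and J.~C. Duchi.
Near instance-optimality in differential privacy.
arXiv:2005.10630, 2020.

\bibitem[AD20b]{AD20b}
H.~Asi and J.~C. Duchi.
Instance-optimality in differential privacy via approximate inverse sensitivity
mechanisms. In \emph{NeurIPS}, 2020.

\bibitem[BS14]{BS14}
P.~Bubenik and J.~A. Scott.
Categorification of persistent homology.
\emph{Discrete \& Computational Geometry}, 51, 2014. arXiv:1205.3669.

\bibitem[CCG+09]{CCG09}
F.~Chazal, D.~Cohen-Steiner, M.~Glisse, L.~J. Guibas, and S.~Y. Oudot.
Proximity of persistence modules and their diagrams. In \emph{SoCG}, 2009.

\bibitem[DL09]{DL09}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DR19]{DR19}
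D.~Durfee and R.~Rogers.
Practical differentially private top-$k$ selection with pay-what-you-get
composition. In \emph{NeurIPS}, 2019.

\bibitem[Dur25]{Dur25}
D.~Durfee.
Unifying Laplace mechanism with instance optimality in differential privacy.
arXiv:2505.02798, 2025.

\bibitem[FBF+20]{FBF20}
V.~A.~E. Farias, F.~T. Brito, C.~Flynn, J.~C. Machado, S.~Majumdar, and
D.~Srivastava.
Local dampening: Differential privacy for non-numeric queries via local
sensitivity. arXiv:2012.04117, 2020.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[NRS07]{NRS07}
K.~Nissim, S.~Raskhodnikova, and A.~Smith.
Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[ZCP+15]{ZCP15}
J.~Zhang, G.~Cormode, C.~M. Procopiuc, D.~Srivastava, and X.~Xiao.
Private release of graph statistics using ladder functions.
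In \emph{SIGMOD}, 2015.

\end{thebibliography}

\end{document}
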